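# NOISY EVALUATION OF CNF CLASSES: THE BLOWUP IS THE LOGARITHM OF THE INTEGRALITY GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an arbitrary set system, and consider the monotone CNF formulas whose $N$ variables are placed at its points and whose clauses are among its sets. We show that the worst-case depth of randomized noisy decision trees for these formulas, with constant noise and tolerance $Q\le 1/3$, is $\Theta(N\log(\gamma_N/Q))$. Here $\gamma_N$ is the largest integrality gap of the hitting set problem over subsystems on at most $N$ points. The upper bound also applies to CNF and DNF formulas with negations. For constant $Q$, the class can therefore be evaluated with $O(N)$ noisy queries exactly when the set system has $\varepsilon$-nets of size $O(1/\varepsilon)$. It needs $\Theta(N\log N)$ queries if the VC dimension is infinite, and $O(N\log\log N)$ otherwise. For axis-parallel rectangles in the plane the answer is $\Theta(N\log\log\log N)$.

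**Key words.** noisy computation, decision trees, hitting sets, integrality gap, $\varepsilon$-nets, VC dimension

**AMS subject classifications.** 68Q17, 68Q25, 68M15, 05D15

## 1. Introduction

An algorithm whose readings of the input are occasionally wrong can protect itself by repeating each reading logarithmically many times. Feige, Raghavan, Peleg and Upfal [7] found that majority requires this blowup and that OR does not. They determined the blowup for all symmetric functions and asked what governs it in general.

This paper answers the question for every class of monotone CNF formulas that is specified by the permitted shapes of the clauses. The answer is a classical quantity whose definition involves neither noise nor queries. The blowup is the logarithm of the worst ratio between the integral and the fractional cost of hitting a collection of clauses.

### 1.1. Model

We use the noisy Boolean decision trees of [7]. A query to a variable is answered correctly with probability at least $p$, where $p\in(1/2,1)$ is fixed. Under the *static* adversary the probability is exactly $p$, independently for all queries. The *dynamic* adversary may raise it at each query, knowing the input and all past events, but not the future coin flips. Trees are randomized, must err with probability at most $Q$ on each input, and are measured by their worst-case depth. Implied constants depend only on $p$ unless stated otherwise, and $\log$ has base 2.

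Let $\mathcal A$ be a family of subsets of a finite or infinite ground set $\Omega$, with at least one nonempty member. An *$\mathcal A$-formula* on $N$ variables is given by a placement $\varphi:[N]\to\Omega$, not necessarily injective, and a finite subfamily $\mathcal F\subseteq\mathcal A$. It computes
$$f(x)=\bigwedge_{A\in\mathcal F}\ \bigvee_{j:\,\varphi(j)\in A}x_j .$$
Let $D_{N,Q}(\mathcal A)$ be the least $D$ such that every $\mathcal A$-formula on $N$ variables has a noisy tree of depth $D$ and tolerance $Q$. The class contains OR, so its complexity without noise is $\Theta(N)$.

Let $W\subseteq\Omega$ be finite, and let $\mathcal F\subseteq\mathcal A$ be a nonempty family of sets that meet $W$. Write $\tau(\mathcal F,W)$ for the least size of a subset of $W$ that meets every member of $\mathcal F$. Write $\tau^*(\mathcal F,W)$ for the least total weight of a *fractional cover*, that is, of a function $w:W\to[0,\infty)$ with $w(A):=\sum_{i\in A\cap W}w_i\ge1$ for all $A\in\mathcal F$. The *gap* of $\mathcal A$ is
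$$\gamma_n(\mathcal A)=\max_{|W|\le n,\ \mathcal F}\ \frac{\tau(\mathcal F,W)}{\tau^*(\mathcal F,W)}.$$

An *$\varepsilon$-net* for a probability measure is a subset of its support that meets every set of measure at least $\varepsilon$. Rescaling $w$ gives a well-known reformulation (see [5]): $\gamma_n$ is the least number such that every probability measure on at most $n$ points has, for every $\varepsilon$, an $\varepsilon$-net of size at most $\gamma_n/\varepsilon$.

### 1.2. Related previous work

The bound for the $K$-of-$N$ threshold function, $K\le N/2$, is $\Theta(N\log(K/Q))$ [7]. Its leading constant was studied in [20], [8]. The paper [7] also states an $O(N\log(1/Q))$ bound for constant-depth formulas of linear size; see also Newman [14]. The closest earlier upper bound is that of Kenyon and King [11], who evaluate any $k$-CNF or $k$-DNF with $O(N\log(k/Q))$ queries. For clauses of polynomial width this gives no asymptotic saving over repetition.

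Lower bounds of order $N\log N$ are known for almost all functions [16], [6], [4], and for functions of linear total influence and graph connectivity [8]. Gu, Li and Xu [9] recently unified these results by a bound in terms of the degrees in a subgraph of the sensitivity graph. Those bounds start from a given function. Here the main task is to construct a hard function from an integrality gap alone.

We borrow several tools. The reduction to two-phase algorithms is from [7], and its erasure form is essentially that of [8], [9]. Our basic test is Wald's sequential test [19]. The prices in §3 are the reciprocals of the charges in the analysis of greedy set cover [12], [3]. Lemma 3.2 is a counting argument in the spirit of double sampling [18], [10].

### 1.3. Results

**THEOREM 1.1.** *For every set system $\mathcal A$ with a nonempty member, every $N\ge2$ and every $0<Q\le1/3$,*
$$D_{N,Q}(\mathcal A)=\Theta\!\left(N\log\frac{\gamma_N(\mathcal A)}{Q}\right).$$
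*The constants depend only on $p$, and the statement holds for both adversaries.*

The lower bound is proved in §2 for the static adversary. The upper bound is proved in §3 for the dynamic adversary, by an algorithm that runs in time polynomial in the size of the formula. In §4 we derive the following consequences, stated here for $Q=1/3$.

(1) $D_{N,Q}(\mathcal A)=O(N)$ if and only if $\mathcal A$ has $\varepsilon$-nets of size $O(1/\varepsilon)$.

(2) Every $\mathcal A$ has complexity either $\Theta(N\log N)$ or $O(N\log\log N)$, according to whether its VC dimension is infinite or finite.

(3) The complexity is $\Theta(N)$ for disks in the plane, $\Theta(N\log\log\log N)$ for axis-parallel rectangles in the plane, and $\Theta(N\log\log N)$ for halfspaces in $\mathbb R^4$.

(4) Every CNF or DNF, with or without negations, can be evaluated with $O(N\log(2\gamma))$ queries, where $\gamma$ is the gap of its own clauses or terms. Width $k$ implies $\gamma\le k$, so for randomized trees this contains the bound of [11].

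Theorem 1.1 is tight for the hardest formula of each class. It does not determine the complexity of every individual function, which may be smaller. In §5 we show that the $O(N\log\log N)$ bound which (4) gives for polynomial-size formulas of depth two fails at depth three.

## 2. The lower bound

**THEOREM 2.1.** *Under the assumptions of Theorem 1.1, $D_{N,Q}(\mathcal A)=\Omega(N\log(\gamma_N(\mathcal A)/Q))$ against the static adversary.*

Here is an outline of the proof. If $X$ meets every set of $\mathcal F$, call $i\in X$ *essential* when $X\setminus\{i\}$ does not. A shallow tree behaves like an algorithm that is shown most of the ones and may then inspect a small fraction of the variables. To be correct, it must find a constant fraction of the essential ones that it was not shown. So we want a family $\mathcal F$ and a hitting set $X$ with many essential points, such that $\mathcal F$ reveals little about $X$.

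A large shattered set gives such a pair at once. If there is none, we extract from the integrality gap a distribution on sets that is evenly spread and has small pairwise intersections. We then choose $X$ at random, sample many sets from this distribution, and discard the few that $X$ misses.

We begin the detailed proof with the simplified model. An *$\eta$-prober* is given a set $Y$ that contains each variable of value 1 independently with probability $1-\eta$, and no variable of value 0. The ones outside $Y$ are *hidden*. The prober then adaptively *probes* distinct variables outside $Y$, learning their exact values, and outputs a bit.

**LEMMA 2.2.** *Let $\alpha\ge1$ be an integer and $\eta=((1-p)/p)^\alpha$. A noisy tree of depth $D$ can be simulated exactly by an $\eta$-prober that makes at most $D/\alpha$ probes.*

*Proof.* Let $P_b$ be the law of $\alpha$ answers about a variable of value $b$. Pointwise $P_1\ge\eta P_0$, so $P_1=\eta P_0+(1-\eta)P'$ for a probability law $P'$. Draw the first $\alpha$ answers about each variable from $P'$ if it is in $Y$, and from $P_0$ otherwise. These answers have the correct law. When the tree asks about a variable for the $(\alpha+1)$st time, obtain its value from $Y$ or by a probe, and generate all further answers from that value. This happens for at most $D/\alpha$ variables. □

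**LEMMA 2.3.** *Suppose an $\eta$-prober computes $f$ with error at most $1/3$. Let $f(x)=1$, and suppose that $x$ has $m$ disjoint blocks of $b$ ones each, such that changing any single block to zeros makes $f$ equal to 0. Put $z=\eta^bm$. On input $x$, the expected number of blocks that are entirely hidden and receive a probe is at least $z/3-\sqrt z/2$. This is at least $z/4$ when $z\ge36$.*

*Proof.* The number $Z$ of entirely hidden blocks is binomial with mean $z$. Conditioned on a given block being hidden, the run can be coupled with a run on the input in which that block is zero. The two runs agree until the block is probed. Hence the probability that the block is hidden, is never probed, and the output is 1 is at most $\eta^b/3$. Also
$$E[Z\cdot\mathbf 1(\text{output }0)]\le z/3+E(Z-z)^+\le z/3+\sqrt z/2 .$$
Subtract both contributions from $EZ=z$. □

For $\theta\in[0,1/2]^W$, let $\pi_\theta$ be the law of the random subset of $W$ that contains each $i$ independently with probability $\theta_i$. Relative entropy, in natural units, is denoted by $\mathrm{KL}$.

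**LEMMA 2.4.** *Let $k$ exceed a sufficiently large constant. Let $|W|\le N/2$, $\theta\in[0,1/2]^W$ and $\mu\ge\max\{k,\sum_i\theta_i\}$. Let $(\mathcal F,X)$ be a finitely supported random pair in which $X\subseteq W$ meets every member of $\mathcal F\subseteq\mathcal A$. Suppose that*

(i) *the expected number of essential points is at least $\mu/40$;*

(ii) *$E_{\mathcal F}\,\mathrm{KL}(\mathrm{law}(X\mid\mathcal F)\,\|\,\pi_\theta)\le\mu/k$.*

*Then $D_{N,1/3}(\mathcal A)=\Omega(N\log k)$.*

*Proof.* Place $n_i\ge\lfloor\theta_iN/(2\mu)\rfloor+1$ variables at each $i\in W$, with $\sum_i n_i=N$. This is possible because $|W|\le N/2$. Given $X$, set one uniformly chosen variable at each point of $X$ to 1, and all other variables to 0. The formula defined by $\mathcal F$ has value 1 on this input, and each essential point supplies a block of size one for Lemma 2.3.

Let $\alpha=\Theta(\log k)$ be the largest integer with $\eta=((1-p)/p)^\alpha\ge k^{-1/2}$. Suppose that $D_{N,1/3}(\mathcal A)\le\alpha N/2000$. By Lemma 2.2, each $\mathcal F$ has an $\eta$-prober with at most $N/2000$ probes. Let $J$ be the number of probes that return 1. Since $\eta\mu/40\ge\sqrt k/40\ge36$, Lemma 2.3, concavity of the square root and (i) give
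$$EJ\ge\eta\mu/160. \tag{2.1}$$

Consider a second experiment, with expectation $E'$, that differs only in that $X$ is drawn from $\pi_\theta$ independently of $\mathcal F$. By (ii), the relative entropy of the first experiment with respect to the second is at most $\mu/k$.

In the second experiment, let $j\notin Y$ be a variable placed at $i$. Condition on $\mathcal F$, on $Y$, on the prober's coins and on all other variables. The odds that $x_j=1$ are zero if another variable at $i$ equals 1, and otherwise they are
$$\frac{\eta\,\theta_i/n_i}{1-\theta_i}\le\frac{4\eta\mu}{N}.$$
So each probe returns 1 with conditional probability at most $4\eta\mu/N$, and
$$\ln E'e^J\le(e-1)\cdot4\eta\mu/2000\le\eta\mu/250 .$$
The standard variational inequality $EJ\le\mathrm{KL}+\ln E'e^J$ now yields $EJ\le\eta\mu\,(k^{-1/2}+1/250)$. For large $k$ this contradicts (2.1). □

A set $S$ is *shattered* by a family if each subset of $S$ is the intersection of $S$ with a member of the family. The *VC dimension* is the supremum of the sizes of finite shattered sets. We use the $\varepsilon$-net theorem [10], [2] in the following form. For a finite system of VC dimension at most $d$, where $d\ge1$, and for $\varepsilon,\delta\le1/2$, a sample of $O(\varepsilon^{-1}(d\log(1/\varepsilon)+\log(1/\delta)))$ independent points from a probability measure is an $\varepsilon$-net with probability at least $1-\delta$.

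For the rest of this section let $\gamma=\gamma_{\lfloor N/2\rfloor}(\mathcal A)$, attained by a pair $(\mathcal F^*,W)$. Identify the members of $\mathcal F^*$ with their intersections with $W$. Let $w$ be an optimal fractional cover, and put $t=w(W)\ge1$ and $k=\gamma^{1/3}$.

**LEMMA 2.5.** *Suppose that $\gamma$ is sufficiently large and that $\mathcal F^*$ has VC dimension at most $k$. Then there is a probability distribution $\nu$ on $\mathcal F^*$ such that, for each $A$ in its support and each $i\in W$,*

(a) *$1\le w(A)\le2$, and all points of $A$ have weight less than $8/\gamma$;*

(b) *$\nu\{A':i\in A'\}\le2/t$;*

(c) *$\nu\{A':i\in A',\ w(A\cap A')>1/k\}\le4e^{-2k}/t$.*

*Proof.* Let $R\subseteq W$ have at most $\gamma t/4$ points. Since $\tau(\mathcal F^*,W)=\gamma t$, the members of $\mathcal F^*$ disjoint from $R$ form a family with $\tau\ge3\gamma t/4$. By the definition of $\gamma$, this family has $\tau^*\ge3t/4$.

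Linear programming duality gives a distribution on this family under which each point is covered with probability at most $4/(3t)$. Under it the mean of $w(A)$ is at most $4/3$. Since always $w(A)\ge1$, the event $w(A)\le2$ has probability at least $2/3$. Condition on this event and call the result $\nu_R$. Under $\nu_R$, each point is covered with probability at most $2/t$.

Now let $P$ be a Poisson process on $W$ with intensity $\gamma w/16$. Let $R$ consist of the points of $P$ and all points of weight at least $8/\gamma$. There are at most $\gamma t/8$ points of the second kind. By Markov's inequality, $|R|\le\gamma t/4$ with probability at least $1/2$. Let $\nu$ be the average of $\nu_R$ conditioned on this event. Properties (a) and (b) follow.

For (c), fix $A$. Call $P$ *bad* if it misses some $A'\in\mathcal F^*$ with $w(A\cap A')>1/k$. The number of points of $P$ in $A$ is Poisson with mean at least $k^3/16$. It is therefore at least $k^3/32$, except with probability $e^{-k^3/128}$. Given their number, these points are independent samples from $w/w(A)$ on $A$. The $\varepsilon$-net theorem with $\varepsilon=1/(2k)$ and $\delta=e^{-3k}$ requires only $O(k^2\log k)$ points. So, for large $k$,
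$$\Pr\{P\text{ is bad}\}\le e^{-k^3/128}+e^{-3k}\le e^{-2k}.$$
The event in (c) has $\nu_R$-probability zero when $P$ is not bad, and at most $2/t$ in any case. The conditioning on $|R|$ costs a factor of at most 2. □

*Proof of Theorem 2.1.* First, $\gamma_N(\mathcal A)\le3\gamma$. To see this, split a set of at most $N$ points into three parts of size at most $\lfloor N/2\rfloor$. A fractional cover gives each set weight at least $1/3$ in some part. Triple the weights and round in each part separately.

Next, OR is an $\mathcal A$-formula, so $D_{N,Q}(\mathcal A)=\Omega(N\log(1/Q))$ by [7, Thm. 2.1]. It remains to show that $D_{N,1/3}(\mathcal A)=\Omega(N\log\gamma)$ when $\gamma$ exceeds a large constant.

*Case 1: $\mathcal F^*$ shatters a set $S$ of size $d>k$.* Let $K=\lceil d/2\rceil$. Let $\mathcal F$ consist of the sets with exactly $d-K+1$ points in $S$, and let $X$ be a uniform $K$-subset of $S$. Then $X$ meets every set of $\mathcal F$, and all its points are essential. Take $\theta=1/2$ on $S$ and $\theta=0$ elsewhere. The relative entropy in (ii) is $\ln(2^d/\binom dK)\le\ln(d+1)$. Thus Lemma 2.4 applies with $\mu=d/2$ and with $\sqrt d$ in place of $k$.

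*Case 2: the VC dimension is at most $k$.* Take $\nu$ from Lemma 2.5. Put $\theta_i=1-e^{-kw_i}$ if $w_i<8/\gamma$, and $\theta_i=0$ otherwise. In the first case $kw_i/2\le\theta_i\le kw_i\le1/2$. Put $\mu=kt$, and draw $X$ from $\pi_\theta$. A set $A$ in the support of $\nu$ misses $X$ with probability $e^{-kw(A)}$.

Define
$$\lambda_A=t\,\nu(A)\,e^{kw(A)}.$$
Let $\mathcal G$ contain each $A$ with probability $1-e^{-\lambda_A}$, independently of the other sets and of $X$. Let $\mathcal F$ consist of the members of $\mathcal G$ that meet $X$.

We check (ii). Given $X$, the law of $\mathcal F$ is that of $\mathcal G$ conditioned on containing no set disjoint from $X$. Its relative entropy with respect to the law of $\mathcal G$ is therefore $\sum_{A\cap X=\emptyset}\lambda_A$. The left side of (ii) is the mutual information $I(X;\mathcal F)$, and
$$I(X;\mathcal F)\le E_X\,\mathrm{KL}(\mathrm{law}(\mathcal F\mid X)\,\|\,\mathrm{law}(\mathcal G))=\sum_A\lambda_Ae^{-kw(A)}=t=\mu/k .$$

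We check (i). For $i\in W$ let
$$Z_i=e^{-kw_i}\sum_{A\ni i}\lambda_A\,\mathbf 1\big((A\setminus\{i\})\cap X=\emptyset\big).$$
This variable is independent of the event $i\in X$, and its mean is $z_i=t\,\nu\{A:i\in A\}$. By (a), (b) and (c),
$$EZ_i^2\le t^2\sum_{A,A'\ni i}\nu(A)\nu(A')e^{kw(A\cap A')}\le z_i\,(2e+e^{2k}\cdot4e^{-2k})\le10z_i .$$
A point $i\in X$ is essential if $\mathcal G$ contains a set $A$ with $A\cap X=\{i\}$. Given $X$, this has probability at least
$$1-e^{-Z_i}\ge1-e^{-Z_i/10}\ge Z_i/10-Z_i^2/200 .$$
The last expression has mean at least $z_i/20$. So the expected number of essential points is at least
$$\sum_i\frac{\theta_iz_i}{20}\ge\frac{kt}{40}\sum_A\nu(A)\,w(A)\ge\frac\mu{40}.$$
Lemma 2.4 gives $D_{N,1/3}(\mathcal A)=\Omega(N\log k)=\Omega(N\log\gamma)$. □

## 3. The upper bound

In this section a clause is a set of variables, and $\mathcal B$ is the family of clauses. We use only the following property of a number $\gamma\ge1$.

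$(*)$ For every $R\subseteq[N]$ and $m>0$, some $H\subseteq R$ with $|H|\le\gamma|R|/m$ meets every clause $B$ with $|B\cap R|\ge m$.

An $\mathcal A$-formula satisfies $(*)$ with $\gamma=\gamma_N(\mathcal A)$. Indeed, give each $i\in\varphi(R)$ the weight $|\varphi^{-1}(i)\cap R|/m$. This is a fractional cover of the sets in question. Round it within $\varphi(R)$, and take one variable of $R$ at each chosen point. Hence the next theorem completes the proof of Theorem 1.1.

**THEOREM 3.1.** *Let $N\ge2$ and $Q\le1/3$. A monotone CNF that satisfies $(*)$ has a randomized noisy tree of depth $O(N\log(\gamma/Q))$ and tolerance $Q$ against the dynamic adversary. Given $\gamma$, its queries can be chosen in time polynomial in $N$, $|\mathcal B|$ and $\log(\gamma/Q)$.*

We may assume that every clause contains a variable. The algorithm collects variables that it believes to be 1 until they meet all clauses. It can go wrong by accepting a zero in an unsatisfied clause, or by overlooking a one that some clause needs.

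Both dangers are controlled by giving each variable a *price*, in such a way that no remaining clause has more than $u$ variables of price at most $u$. A variable of price $c$ can then be safely accepted after $O(\log c)$ readings. If it is overlooked, it can be found later in $O(c)$ readings, by searching a clause from its cheap end. The main work is to make the total price of the unknown set of ones $O(\gamma N)$. After that, we can afford to overlook about a $1/\gamma$ fraction of them.

The first lemma turns the existence of small nets into a statement about random samples. A *$\rho$-sample* of a set contains each of its elements independently with probability $\rho$. For $0<\rho\le1$ put $\kappa=640\gamma/\rho^2$, and for $G\subseteq X\subseteq[N]$ define
$$\mathrm{ex}_X(G)=\max\big\{|X\cap(B_1\cup\dots\cup B_a)|-\kappa a\big\}.$$
The maximum is over all $a\ge0$ and all clauses $B_1,\dots,B_a$ disjoint from $G$. This quantity does not increase when $G$ grows.

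**LEMMA 3.2.** *If $R$ is a $\rho$-sample of $X$, then $E\,\mathrm{ex}_X(R)\le|X|/16$.*

*Proof.* For each $G\subseteq X$ fix a maximizing choice of $a(G)$ clauses, and let $U(G)$ be the part of $X$ that they cover. Put
$$\Delta(G)=\tfrac\rho2|U(G)|-|U(G)\cap R| .$$
For fixed $G$,
$$Ee^{\Delta(G)}=\big(e^{\rho/2}(1-\rho(1-1/e))\big)^{|U(G)|}\le1 .$$
With $\beta=\rho/64$ it follows that
$$E\sum_{G\subseteq X}\beta^{|G|}e^{\Delta(G)}\le e^{\beta|X|}. \tag{3.1}$$

Let $H\subseteq R$ be given by $(*)$ with $m=\rho\kappa/2=320\gamma/\rho$. Then $E|H|\le\rho^2|X|/320$. Keep only the term $G=H$ in (3.1) and apply Jensen's inequality. Since $\ln(1/\beta)\le5/\rho$,
$$E\Delta(H)\le\beta|X|+\ln(1/\beta)\,E|H|\le\rho|X|/32 .$$
Each clause disjoint from $H$ has fewer than $m$ elements of $R$, so $|U(H)\cap R|\le m\,a(H)$. Therefore
$$\Delta(H)\ge\tfrac\rho2\,\mathrm{ex}_X(H)\ge\tfrac\rho2\,\mathrm{ex}_X(R).$$
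Taking expectations completes the proof. □

A price vector $c\in[1,\infty)^N$ is *admissible* for a family $\mathcal L$ of clauses if
$$|\{i\in B:c_i\le u\}|\le u\qquad\text{for all }B\in\mathcal L,\ u>0 .$$
The $j$th smallest price in a clause is then at least $j$, so
$$\sum_{i\in B}c_i^{-2}<2\qquad(B\in\mathcal L). \tag{3.2}$$
The constant vector $N$ is admissible. If $c$ and $\ell$ are admissible, so is $2\min(c,\ell)$.

The *greedy prices* $\ell$ of $\mathcal L$ are defined as follows. Repeatedly choose a clause of $\mathcal L$ with the largest number of uncovered variables, and call those variables a *piece*. A variable in a piece gets the size of the piece as its price. Variables in no clause of $\mathcal L$ get price 1.

These prices are admissible. The sizes of the pieces never increase. So when the first piece of size at most $u$ is chosen, all variables of price at most $u$ are still uncovered, and no clause can contain more than $u$ of them.

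**LEMMA 3.3.** *Fix $X\subseteq[N]$ and a price vector $c$. Let $R\subseteq X$ be a random set that stochastically dominates a $\rho$-sample of $X$. Let $\mathcal L$ be any random family of clauses disjoint from $R$, with greedy prices $\ell$. Then*
$$E\sum_{i\in X}\min(c_i,\ell_i)\le(\kappa+1)N+c(X)/16 .$$

*Proof.* For $u\ge1$ let $X_u=\{i\in X:c_i>u\}$, and let $a(u)$ be the number of pieces of size greater than $u$. The variables with $\ell_i>u$ are covered by $a(u)$ clauses disjoint from $R$. Hence
$$|\{i\in X:\min(c_i,\ell_i)>u\}|\le\kappa\,a(u)+\mathrm{ex}_{X_u}(R\cap X_u).$$
By Lemma 3.2 and monotonicity, the last term has expectation at most $|X_u|/16$. Integrate over $u\ge1$. The pieces are disjoint, so $\int a(u)\,du\le N$, and $\int|X_u|\,du\le c(X)$. The range $0<u<1$ contributes at most $N$. □

We now describe the algorithm. A *reading* is the majority of a constant number of queries, chosen so that it is wrong with conditional probability at most $1/5$. Each variable has a *tally*: the number of its readings that gave 1 minus the number that gave 0. Tallies are never reset.

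The operation $\mathrm{Test}(i,g,s)$ reads $x_i$ repeatedly. It *rejects* if the tally falls $g$ below its value at the start of the test. It *accepts* if the tally reaches
$$h=\lceil\log(c_i/Q)\rceil+s+3,$$
where $c$ is the current price vector. An accepted variable is never tested again. A clause is *live* while it contains no accepted variable.

The quantity $4^{-\text{tally}}$ is a supermartingale when $x_i=1$, and $4^{\text{tally}}$ is a supermartingale when $x_i=0$. After $m$ rejections the tally is at most $-m$. So, conditioned on the past,
$$\Pr\{\text{a one is rejected}\}\le4^{-g}, \tag{3.3}$$
and for a variable that has been tested $m$ times before,
$$\Pr\{\text{a zero is accepted}\}\le4^{-h-m}\le\frac{Q\,4^{-s-m}}{64\,c_i^2}. \tag{3.4}$$

Initially all prices equal $N$. Let $L=\lceil\log N\rceil$.

**Phase (A): Pricing.** For $s=L,L-1,\dots,1$, perform the following stage. Go through the variables in order. Select each with probability $2^{-s}$, and at once run $\mathrm{Test}(i,1,s)$ on it if it is selected and not yet accepted. At the end of the stage, compute the greedy prices $\ell$ of the live clauses and replace $c$ by $2\min(c,\ell)$.

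**Phase (B): Sweep.** Put $C=2^{16}$ and $g=\lceil\log(48C\gamma/Q)\rceil$. Run $\mathrm{Test}(i,g,0)$ on each variable not yet accepted.

**Phase (C): Repair.** While there is a live clause, choose one, say $B$, and *search* it. In round $j=0,1,2,\dots$ of the search, run $\mathrm{Test}(i,1,0)$ on each $i\in B$ with $c_i\le2^j$. The search ends at the first acceptance. Output 1 when no live clause remains. Output 0 if a live clause remains after $N$ tests of this phase.

The prices are at all times admissible for the live clauses. From now on $X$ is the set of ones of the input. Let $c^{(s)}$ be the price vector at the start of stage $s$, and let $c^{(0)}$ be the final one.

**LEMMA 3.4.** *$E\,c^{(s)}(X)\le C\gamma N4^s$ for $0\le s\le L$.*

*Proof.* For $s=L$ the left side is at most $N^2\le N4^L$. In stage $s$, each $i\in X$ is an accepted variable at the end of its turn with conditional probability at least $\rho=2^{-s-1}$, by (3.3). So, given the history before the stage, the set of accepted ones at its end dominates a $\rho$-sample of $X$. Live clauses avoid this set. Lemma 3.3 gives
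$$E\,c^{(s-1)}(X)\le2(640\gamma4^{s+1}+1)N+\tfrac18E\,c^{(s)}(X).$$
By induction, each of the two terms is at most $\frac12C\gamma N4^{s-1}$. □

**LEMMA 3.5.** *The output is wrong with probability at most $Q/4$.*

*Proof.* Suppose that some clause $B$ consists of zeros. The output can be 1 only if a variable of $B$ is accepted while $B$ is live. By (3.2) and (3.4), this happens in stage $s$ with probability at most $4^{-s}Q/32$. In Phases (B) and (C) the prices are fixed, and summing (3.4) over $m$ and $i\in B$ gives at most $Q/24$. The total is less than $Q/16$.

Now suppose that $X$ meets every clause, and let Phase (C) run without its limit. Let $\Phi$ be the total price of the ones not yet accepted. By Lemma 3.4 and (3.3), $E\Phi\le QN/48$ at the start of this phase.

Consider one search, of a clause $B$, and let $r$ be a cheapest element of $B\cap X$. Put $j_0=\lceil\log c_r\rceil$. Round $j$ makes at most $2^j$ tests, and round $j_0+v$ is reached with probability at most $4^{-v}$. So the expected number of tests in the search is at most $3\cdot2^{j_0}\le6c_r$.

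By (3.2) and (3.4), the search accepts a zero with probability at most $Q/24<1/2$. Otherwise it lowers $\Phi$ by at least $c_r$. Thus the conditional expected number of tests in a search is at most 12 times the conditional expected decrease of $\Phi$. There are at most $N$ searches. Summing over them, the phase makes at most $QN/4$ tests in expectation. By Markov's inequality, it needs more than $N$ tests with probability at most $Q/4$. □

**LEMMA 3.6.** *Except with probability $5Q/8$, the algorithm makes $O(N\log(\gamma/Q))$ readings.*

*Proof.* We first bound the *surplus*, which is the number of correct readings minus the number of wrong ones. A one contributes its tally to the surplus, and a zero contributes minus its tally.

Let $\sigma_i$ be the largest $s$ for which $i$ is selected in stage $s$, or 0 if there is none. Put $\psi_i=\sum_{s=0}^L8^{-s}c_i^{(s)}$. The tally of a one never exceeds the largest threshold $h$ used for it. Since $c_i^{(s)}\le8^s\psi_i$, that threshold is at most $\log(\psi_i/Q)+4\sigma_i+4$. A zero contributes at most $\sigma_i+g$ plus the number of its tests in Phase (C). So at all times the surplus is at most
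$$4\sum_i\sigma_i+\sum_{i\in X}\log\psi_i+N\big(g+5+\log(1/Q)\big). \tag{3.5}$$

The $\sigma_i$ are independent and satisfy $E2^{\sigma_i/2}\le4$. Hence $\sum_i\sigma_i\le4N+2\log(4/Q)$, except with probability $Q/4$. By Lemma 3.4, $E\psi(X)\le2C\gamma N$. By Markov's inequality and concavity of the logarithm,
$$\sum_{i\in X}\log\psi_i\le N\log(1+8C\gamma/Q),$$
except with probability $Q/4$. Outside these two events, (3.5) is at most a fixed integer $M=O(N\log(\gamma/Q))$. We may take $M\ge100\ln(8/Q)$.

If the algorithm makes $2M$ readings and the surplus is then at most $M$, at least a quarter of these readings are wrong. Each is wrong with conditional probability at most $1/5$. By the Azuma–Hoeffding inequality, this event has probability at most $e^{-M/100}\le Q/8$. □

*Proof of Theorem 3.1.* Stop the algorithm after $2M$ readings, with output 0 if it has not finished. By Lemmas 3.5 and 3.6, the error probability is at most $7Q/8$. Apart from bookkeeping, the computation consists of $L$ runs of the greedy algorithm. □

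## 4. Classes of formulas

We first apply the upper bound to individual formulas. Regard each clause of a CNF, or each term of a DNF, as a set of literals. The *gap of the formula* is $\gamma_{2N}$ of this set system.

**COROLLARY 4.1.** *For $Q\le1/3$, a CNF or DNF on $N$ variables with gap $\gamma$ has a randomized noisy tree of depth $O(N\log(\gamma/Q))$. In particular, the depth is*

(1) *$O(N\log(1/Q))$ if the incidence matrix of clauses and literals is totally unimodular;*

(2) *$O(N\log(k/Q))$ if every clause has at most $k$ literals;*

(3) *$O(N\log(\log(2\Delta)/Q))$ if every literal occurs in at most $\Delta$ clauses.*

*Proof.* Treat the literals as $2N$ separate variables and apply Theorem 3.1. A DNF is handled through its negation. In (1), all the covering programs have integral optima, so $\gamma=1$. In (2), the points of weight at least $1/k$ in a fractional cover meet every set, so $\gamma\le k$. In (3), $\gamma\le1+\ln\Delta$ by Lovász's theorem [12]. □

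In the next two corollaries $Q=1/3$ and $N\to\infty$, and the constants may depend on the set system.

**COROLLARY 4.2.** *Let $\mathcal A$ be a set system with a nonempty member.*

(1) *$D_{N,Q}(\mathcal A)=O(N)$ if and only if all finitely supported probability measures have $\varepsilon$-nets of size $O(1/\varepsilon)$, with a uniform constant.*

(2) *If $\mathcal A$ has infinite VC dimension, then $D_{N,Q}(\mathcal A)=\Theta(N\log N)$.*

(3) *If $\mathcal A$ has finite VC dimension, then $D_{N,Q}(\mathcal A)=O(N\log\log N)$.*

*Proof.* The condition on nets in (1) says that $\gamma_n$ is bounded. For (2), the sets with exactly $\lceil n/2\rceil$ points in a shattered $n$-set have $\tau\ge n/2$ and $\tau^*\le2$. Thus $n/4\le\gamma_n\le n$. For (3), a system of VC dimension $d$ has at most $(n+1)^d$ distinct intersections with an $n$-set [17]. So $\gamma_n\le1+d\ln(n+1)$ by [12]. In each case apply Theorem 1.1. □

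For a geometric system, the problem is to decide whether each range in a given list contains a point whose bit is 1.

**COROLLARY 4.3.** *$D_{N,Q}(\mathcal A)$ is*

(1) *$\Theta(N)$ for disks in the plane and for halfspaces in $\mathbb R^3$;*

(2) *$\Theta(N\log\log\log N)$ for axis-parallel rectangles in the plane;*

(3) *$\Theta(N\log\log N)$ for halfspaces, and for axis-parallel boxes, in $\mathbb R^d$ with $d\ge4$ fixed.*

*Proof.* Finite point sets have $\varepsilon$-nets of size $O(1/\varepsilon)$ in case (1) [13], and of size $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$ in case (2) [1]. These bounds extend to rational weights: enlarge the ranges slightly and replace each point by a small cluster. An optimal fractional cover on $n$ points can be taken rational and has total weight at most $n$, so only $\varepsilon\ge1/n$ matters. Hence $\gamma_n=O(1)$ in (1) and $\gamma_n=O(\log\log n)$ in (2). In (3) the VC dimension is finite, so $\gamma_n=O(\log n)$.

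Pach and Tardos [15] give, for all large $n$, sets of $n$ points in the plane such that every $(r/n)$-net for rectangles has more than $n/2$ points, where $r=\lceil(\log\log n)/5\rceil$. This shows that $\gamma_n=\Omega(\log\log n)$ in (2). For boxes and for halfspaces in $\mathbb R^4$, they give sets of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ points whose $\varepsilon$-nets have size $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$. This shows that $\gamma_n=\Omega(\log n)$ in (3). Apply Theorem 1.1. □

## 5. Extensions and open problems

By Corollaries 4.1(3) and 4.3(3), the worst-case complexity of depth-two formulas of size $N^c$ is $\Theta(N\log\log N)$ for every sufficiently large constant $c$. One more level of gates brings back the full blowup.

**THEOREM 5.1.** *Fix $0<\zeta\le1/4$. For all large even $N$, there is a monotone depth-three formula on $N$ variables, with at most $N^{1+\zeta}$ leaves, whose noisy trees of tolerance $1/3$ have depth $\Omega(\zeta N\log N)$.*

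*Proof.* Let $N=2m$ and $K=\lfloor N^\zeta\rfloor$. With indices in $\mathbb Z_m$, put
$$f(x,y)=\bigwedge_{a=1}^K\ \bigvee_{b\in\mathbb Z_m}(x_b\wedge y_{b+a}).$$
Choose $b_1,\dots,b_K$ independently and uniformly. Set the $K$ blocks $\{x_{b_a},y_{b_a+a}\}$ to 1 and all other variables to 0.

Call the choice *good* if $b_{a}+a-b_{a'}\notin\{1,\dots,K\}$ whenever $a\ne a'$. This has probability at least $1-K^3/m=1-o(1)$. For a good choice the blocks are disjoint, $f=1$, and erasing any block makes $f=0$.

Let $\alpha=\Theta(\log K)$ be the largest integer with $\eta=((1-p)/p)^\alpha\ge K^{-1/4}$. A tree of depth at most $\alpha m/10$ gives an $\eta$-prober with at most $m/10$ probes. Let $J$ be the number of blocks that are entirely hidden and probed, with $J=0$ if the choice is not good. By Lemma 2.3, $EJ\ge(1-o(1))\eta^2K/4$.

On the other hand, suppose that the choice is good and block $a$ is hidden. Until that block is probed, the run agrees with the run on the input formed by the other blocks. The latter run is independent of $b_a$ and of the coins that hide block $a$. Each of its probes touches block $a$ for exactly one value of $b_a$. So $EJ\le\eta^2K/10$, a contradiction. □

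Several questions remain. Our algorithm flips coins only in Phase (A), and we do not know whether a deterministic tree can match Theorem 3.1 against the dynamic adversary. In the comparison model, selection by rank is a special case of computing $\min_{B\in\mathcal B}\max_{i\in B}v_i$. It would be interesting to know whether $O(N\log(\gamma/Q))$ noisy comparisons always suffice for this problem. Finally, our bounds are stated in terms of $N$. For a formula whose noise-free decision tree depth $D$ is much smaller than $N$, is $O(D\log(\gamma/Q))$ attainable?
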